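# THE LENGTH OF A STOCHASTIC SHORTEST PATH IN A COMPLETE NETWORK WITH EXPONENTIAL COSTS

Claude

*Autonomous unpublished manuscript*

We determine the asymptotic size of the optimal cost in a random stochastic shortest path problem with $n$ nodes. Every $d$-tuple of nodes, where $d\ge2$ is fixed, is a control at every node, and the successor is drawn from the tuple with fixed positive probabilities. The costs are independent exponential variables of mean $n^d$, reduced by a constant $\lambda$, so they may have either sign. We show that the stochastic form of the positive cycle condition has a sharp threshold $\lambda^*\in[1/e,1]$. For every fixed $\lambda<\lambda^*$, the optimal cost between two given nodes and the largest optimal cost between any two nodes are both asymptotic, in probability, to an explicit quantity that does not depend on $\lambda$. For two equally likely successors, this quantity is $e^{-1}\sqrt{\log_2 n}\;2^{\sqrt{2\log_2 n}}$.

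**1. Introduction.** Give the edges of a complete graph with $n$ nodes independent exponential lengths of mean $n$, so that the shortest edge at a node has length of order one. The distance between two given nodes is then close to $\ln n$. The largest distance to a given node is close to $2\ln n$, and the diameter is close to $3\ln n$ (Janson [7]).

In the stochastic shortest path problem of Bertsekas and Tsitsiklis [4], one chooses at each node a distribution of the successor rather than the successor itself. Costs may be negative, provided that every stationary policy which can fail to reach the destination has infinite cost from some node. This is their generalization of the positive cycle condition. It is natural to ask when a random instance satisfies the condition, and how long a stochastic shortest path then is.

We answer these questions for the direct analogue of the complete graph. A control is any list of $d\ge2$ nodes, the $j$th of which becomes the successor with a fixed probability $p_j>0$. Its cost is an exponential variable of mean $n^d$, less a fixed constant $\lambda$. Let $p$ be the largest of the $p_j$, let $\nu$ be the number of times it occurs, and put

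$$\kappa=\sqrt{\frac{2\ln n}{\ln(1/p)}},\qquad G_n=\frac{\kappa\,p^{-\kappa-1/2}}{\nu e}.\tag{1}$$

We prove that there is a constant $\lambda^*\in[1/e,1]$ for which the following hold with probability tending to one:

(a) The condition of [4] is satisfied if $\lambda<\lambda^*$. If $\lambda>\lambda^*$, it is violated and the optimal cost is $-\infty$.

(b) If $\lambda<\lambda^*$, the optimal cost between two given nodes is $(1+o(1))G_n$, and so is the maximum over all origins and destinations.

(c) If $\lambda<\lambda^*$, an optimal stationary policy makes only $o(G_n)$ transitions on average between two given nodes.

Our main result is (b). Any fixed amount of uncertainty in the transitions replaces $\ln n$ by a quantity larger than every power of $\ln n$ and smaller than every positive power of $n$. Janson's three constants become equal. Moreover, negative costs leave even the leading constant unchanged, all the way up to the threshold.

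We next review the related work. The closest results concern the deterministic case $d=1$. Besides [7], Aldous [2] found the critical value $1/e$ for the mean edge length of long paths. Mathieu and Wilson [10] determined the limiting distribution of the minimum mean cycle. Their Theorem 5.1 shows that the deterministic positive cycle condition has a limiting probability strictly between zero and one for $0<\lambda\le1/e$, and limiting probability zero for $\lambda>1/e$. Thus (a) has no deterministic counterpart in zero-one form. González García and Vigeral [6] study decision processes with independent random payoffs in a different setting, that of translation-invariant graphs. We know of no earlier asymptotic formula for the optimal cost when $d\ge2$.

Several of our tools are borrowed. Describing a limit by a recursion on a Poisson tree is standard; see Aldous and Bandyopadhyay [3]. Removing negative costs by a potential is familiar from Johnson [8]. The series that produces (1) is of the type studied by Mahler [9]. We also use a device of Aizenman and Lebowitz [1]: a structure that grows by bounded factors must pass through every intermediate scale. The main difficulty is that a policy is not a path. Several successors of one control may all help to reach the destination, and we must show that this does not improve the leading constant.

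Our results do not cover $\lambda=\lambda^*$, or parameters that vary with $n$. We characterize $\lambda^*$ as a limit but have no closed form for it.

**2. Problem formulation.** Fix $d\ge2$, a real number $\lambda$, and probabilities $p=p_1\ge\cdots\ge p_d>0$ with sum one. The states are $1,\dots,n$, and the control set is $U=\{1,\dots,n\}^d$. Using $u\in U$ at state $i$ leads to $u_j$ with probability $p_j$, and costs

$$c_i(u)=\xi_i(u)-\lambda,$$

where the $\xi_i(u)$ are independent and exponential with mean $n^d$. The controller knows all the costs. For $\lambda>0$, about $\lambda n$ of them are negative.

One state $z$ is the destination, and is made absorbing and cost-free. We write $x^*_{iz}$ for the infimum, over all policies, of the expected total cost from $i$. As in [4], the total cost is the lower limit of the finite-horizon expected costs. Unless otherwise stated $z=1$, and we then write $x_i^*$. A stationary policy $\mu$ is *proper* if it reaches the destination with probability one from every state. Its cost vector is $x(\mu)$. The dynamic programming mapping of $\mu$ is $T_\mu(x)=c(\mu)+P(\mu)x$, where $c(\mu)$ and $P(\mu)$ are its one-stage cost vector and transition matrix, and $T=\min_\mu T_\mu$. The condition of [4] is the following.

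*Assumption 1.* Some stationary policy is proper, and every improper one has cost $+\infty$ from some state.

We use these consequences of Assumption 1 for finite control sets [4, Lemma 1 and Proposition 2]:

(i) The vector $x^*$ is finite, is the only solution of $x=T(x)$ with $x_1=0$, and is the cost of a proper policy.

(ii) If $x_1=0$ and $T_\mu(x)\le x$, then $\mu$ is proper and $x(\mu)=\lim_k T_\mu^k(x)\le T_\mu(x)$.

It is convenient to generate the costs as follows. Each state $i$ has an independent Poisson process of rate one on $(0,\infty)$, and each point $\xi$ carries an independent uniform mark $u\in U$. Let $\xi_i(u)$ be the first point with mark $u$. This gives the required distribution. We may regard every point $(\xi,u)$ as a control, since a repeated mark only supplies a more expensive copy of an existing control. The $l$th point at a state is said to have *rank* $l$.

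Consider also the infinite tree in which every vertex has such a Poisson process, and every point leads to $d$ new vertices. Let $Y_t$ be the optimal $t$-stage cost from the root, with $\lambda=0$. Then $Y_0=0$ and, in distribution,

$$Y_{t+1}=\min_{l\ge1}\Big[\Gamma_l+\sum_{j=1}^dp_jY_t^{(l,j)}\Big],\tag{2}$$

where the $\Gamma_l$ are the Poisson points and the $Y_t^{(l,j)}$ are independent copies of $Y_t$. Using an optimal $t$-stage policy and then an optimal $s$-stage policy shows that $EY_{t+s}\le EY_t+EY_s$. We can therefore define

$$\lambda^*=\lim_{t\to\infty}\frac{EY_t}{t}=\inf_{t\ge1}\frac{EY_t}{t}.\tag{3}$$

An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$. Throughout, $n$ is sufficiently large, and constants do not depend on $n$. We put

$$\beta=\ln(1/p),\qquad \epsilon_n=\frac{(\ln\ln n)^2}{\sqrt{\ln n}}.$$

Thus $\beta\kappa^2/2=\ln n$ and $\kappa\epsilon_n=\sqrt{2/\beta}\,(\ln\ln n)^2$.

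**3. Main results.** The first proposition locates the threshold. It also supplies a small potential that makes all costs positive. Its proof is given in the Appendix.

PROPOSITION 1. *We have $1/e\le\lambda^*\le1$.*

(a) *If $\lambda<\lambda^*$, there is a constant $\eta>0$ such that w.h.p. some $\phi\in[0,\ln^2n]^n$ satisfies*

$$\xi_i(u)-\lambda+\sum_jp_j\phi_{u_j}-\phi_i\ge\eta,\qquad\forall\,i,\ u\in U.\tag{4}$$

*In that event, Assumption 1 holds for every choice of the destination.*

(b) *If $\lambda>\lambda^*$, then w.h.p. $x_i^*=-\infty$ for all $i\ne1$, and Assumption 1 fails.*

The next proposition is our main result.

PROPOSITION 2. *Let $\lambda<\lambda^*$. There is a constant $C$ such that w.h.p.:*

(a) $x^*_{iz}\le(1+C\epsilon_n)G_n$ *for all $i$ and $z$.*

(b) $x_i^*\ge(1-C\epsilon_n)G_n$ *for $i=2$, and for all but $o(n)$ states $i$.*

(c) *Under any optimal stationary policy, the expected number of transitions from $i$ to state 1 is at most $C\epsilon_nG_n$ for $i=2$, and for all but $o(n)$ states $i$.*

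PROOF. We need three lemmas. Define

$$S_k=\sum_jp_j^k,\qquad a_k=S_1\cdots S_k,\qquad f(t)=\sum_{k\ge0}a_k\frac{t^k}{k!},\qquad w_k(t)=\frac{(\nu t)^kp^{k(k+1)/2}}{k!},$$

with $a_0=1$ and $w_0\equiv1$. To motivate $f$, imagine a prize $G$ at the destination. A control of cost $\xi$ whose $j$th successor is worth $t$ is itself worth $p_jt-\xi$, if the other successors are ignored. When repeated states are also ignored, $f(G)$ is the expected number of backward chains of controls that retain a positive worth. The first lemma shows that $f$ reaches $n$ near $G_n$.

LEMMA 1. (a) $f(s+t)\le f(s)f(t)$ *for $s,t\ge0$.*

(b) *Let $L=\kappa+O(\ln\ln n)$ be an integer. Uniformly for $\alpha\in[1/2,2]$,*

$$f(\alpha G_n)=O(n\alpha^\kappa),\qquad w_L(\alpha G_n)\ge n\alpha^\kappa e^{-O((\ln\ln n)^2)}.$$

PROOF. Since $S_k$ decreases, $a_{k+l}\le a_ka_l$. Part (a) follows by expanding $(s+t)^k$.

The ratio $S_k/(\nu p^k)$ tends to one geometrically, so $f(t)=O(\sum_kw_k(t))$. For $k\ge1$, Stirling's formula and (1) give

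$$\ln w_k(\alpha G_n)=\ln n+k\ln\frac{\alpha\kappa}{k}-\frac\beta2(k-\kappa)^2-\frac12\ln k+O(1).$$

Setting $k=L$ proves the second estimate. Since $k\ln(\kappa/k)\le\kappa-k$, the right side is at most

$$\ln n+\kappa\ln\alpha+2|k-\kappa|-\frac\beta2(k-\kappa)^2+O(1).$$

Exponentiating and summing over $k$ proves the first. Q.E.D.

LEMMA 2. *Fix $\eta>0$ and let $b=2\ln^2n$. Let $x'$ be the optimal cost vector when the costs outside the destination are replaced by*

$$c_i'(u)=\max\{\eta,\ \xi_i(u)-b\}.$$

*If $C$ is a sufficiently large constant and $G=(1-C\epsilon_n)G_n$, then w.h.p. $x'_2\ge G$.*

PROOF. We show that $x_2'<G$ forces a certain small tree to occur, and then bound the expected number of such trees.

*Step 1: An option to quit.* Give each state $i\ne1$ an additional control, *quit*, which leads to state 1 at cost $G$. The costs outside state 1 are positive, so Assumption 1 holds. Start with the policy that quits everywhere. While the current cost vector $y$ is not a fixed point of the dynamic programming mapping, switch one state to a strictly improving control. By (ii), each new policy is proper, and its cost is nowhere larger and is strictly smaller at the switched state. The process therefore ends, and by (i) it ends at an optimal policy. Since $0\le y\le G$ throughout, no state ever switches back to quitting.

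Call $i\ne1$ *active* if it does not quit, and put $h_i=G-y_i$. Then $h_1=G$, and $h_i=0$ at quitting states. At an active state using control $u$,

$$0<h_i=\sum_jp_jh_{u_j}-c_i'(u)\le G.\tag{5}$$

If $x_2'<G$, then state 2 is active at the end.

Let $\mathcal R(i)$ be the set of active states reachable from $i$ under the current policy, including $i$ if it is active. Initially these sets are empty. When a state $v$ switches to $u$, the new $\mathcal R(i)$ is contained in the union of $\{v\}$ and the old sets $\mathcal R(i),\mathcal R(u_1),\dots,\mathcal R(u_d)$. To see this, consider the part of a path after its last visit to $v$. Put

$$D=\lceil\beta^{-1}\ln(G/\eta)\rceil,\qquad R=\lceil4D\ln n\rceil,\qquad R'=(d+1)R+1.$$

It follows that if $x'_2<G$, then at some time during the process

$$1\le|\mathcal R(2)|\le R,\qquad\text{or}\qquad R<|\mathcal R(i)|\le R'\ \text{ for some }i.\tag{6}$$

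*Step 2: Shapes.* A *shape* is a finite rooted tree in which each vertex has $d$ numbered slots. A slot is empty, holds a child, or holds a symbol called a *terminal*. Every vertex has at least one nonempty slot. Given costs $c_v\ge\eta$ at the vertices, define their *levels* recursively by

$$t_v=\sum_jp_jt_{v,j}-c_v.$$

Here $t_{v,j}$ is $0$ for an empty slot, $G$ for a terminal, and the level of the child otherwise. All levels are at most $G$. Call the costs *feasible* if all levels are positive.

An *occurrence* of a shape at $i$ assigns distinct states to its vertices, with $i$ at the root, and selects a Poisson point $(\xi_v,u^v)$ at each of these states. We require that:

- if slot $j$ of $v$ holds a child, then $u_j^v$ is the state of that child;
- if it holds a terminal, then $u^v_j$ is state 1 or one of the assigned states;
- the costs $c_v=\max\{\eta,\xi_v-b\}$ are feasible.

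An active state $i$ gives an occurrence with $|\mathcal R(i)|$ vertices. Indeed, take a spanning tree of $\mathcal R(i)$, directed away from $i$ and made of transitions of the policy. Leave a slot empty if it leads to a quitting state, and put terminals in the other slots not used by the tree. Induction from the leaves, using (5), gives $t_v\ge h_v>0$.

The image of Lebesgue measure on $(0,\infty)$ under $\xi\mapsto\max\{\eta,\xi-b\}$ is a measure $\Lambda$ consisting of an atom of mass $B=b+\eta$ at $\eta$, together with Lebesgue measure on $(\eta,\infty)$. Consider a shape with $s$ vertices and $r$ terminals, and let its *volume* be the $\Lambda^{\otimes s}$-measure of its feasible costs. There are at most $n^{s-1}$ assignments of states. Each child slot imposes a condition of probability $1/n$ on a mark, and each terminal imposes one of probability at most $(s+1)/n$. Distinct states have independent Poisson processes. Hence the expected number of occurrences at a given state is at most

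$$\Big(\frac{s+1}{n}\Big)^r\times\text{volume}.\tag{7}$$

Call a vertex a *fork* if it has at least two nonempty slots, and *simple* otherwise. In a run of $l\ge1$ consecutive simple vertices, the one nearest the root has level at most $p^lG-\eta$. Feasibility thus requires $l<D$. There are at most $r-1$ forks, and every maximal run leads to a fork or a terminal. Therefore a shape of positive volume has $s\le2rD$. In particular, $s>R$ implies $r\ge2\ln n$.

Let $\zeta=e(R'+1)/n$, and let $Z$ be the sum of $\zeta^r\times\text{volume}$ over all shapes. By (6) and (7),

$$\Pr(x_2'<G)\le Z+ne^{-2\ln n}Z\le2Z.\tag{8}$$

It remains to prove that $Z\to0$.

*Step 3: A comparison function.* For a nonnegative function $g$, define

$$Ig(t)=\int_{c<t}g(t-c)\,\Lambda(dc),\qquad Kg(t)=\sum_jIg(p_jt).$$

We construct an increasing function $F$ on $[0,\infty)$ and a number $A\ge1$ with

$$KF\le F,\qquad f\le F\le Af,\qquad\ln A=O((\ln\ln n)^2).\tag{9}$$

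Let $k_0\ge1$ be the least integer with $BS_{k_0}\le1/2$. Since $S_{k+1}\le pS_k$, we have $k_0=O(\ln\ln n)$. For $g_k(t)=t^k/k!$,

$$Ig_k(t)\le g_{k+1}(t)+Bg_k(t)\mathbf 1\{t>\eta\}.$$

Bound the indicator by $t/\eta$ when $k<k_0$, and by one otherwise. This yields

$$Kg_k\le\begin{cases}\big(1+B(k+1)/\eta\big)S_{k+1}\,g_{k+1},&k<k_0,\\ S_{k+1}\,g_{k+1}+BS_k\,g_k,&k\ge k_0.\end{cases}$$

Now set

$$\gamma_k=\frac{1+(Bk/\eta)\mathbf 1\{k\le k_0\}}{1-BS_k\mathbf 1\{k\ge k_0\}},\qquad F=\sum_{k\ge0}a_k\gamma_1\cdots\gamma_k\,g_k.$$

Comparing coefficients gives $KF\le F$. The rest of (9) holds with

$$A=\prod_{k\ge1}\gamma_k\le(1+Bk_0/\eta)^{k_0}e^{1/(1-p)}.$$

The function $IF$ is increasing, and $IF(pt)\le KF(t)$. So for any nonempty set $J$ of slots and any $t_j\ge0$, Lemma 1(a) and (9) give

$$IF\Big(\sum_{j\in J}p_jt_j\Big)\le F\Big(\sum_{j\in J}t_j\Big)\le A\prod_{j\in J}F(t_j).\tag{10}$$

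*Step 4: Summation.* Let $Z_m$ be the sum, over shapes with at most $m$ vertices, of

$$\zeta^r\int_{\text{feasible}}F(t_{\rm root})\,d\Lambda^{\otimes s}.$$

Include in this sum a lone terminal, regarded as a shape with no vertices and level $G$, so that $Z_0=\zeta F(G)$. Since $F\ge1$, we have $Z\le\sup_mZ_m$.

Starting from its root, a shape of positive volume has a run of $l$ simple vertices, where $0\le l<D$, followed by a terminal or a fork. Summing over the slots used by the run and integrating over its costs replaces $F$ by $K^lF\le F$, evaluated at the level of that terminal or fork. At a fork, we integrate over its cost and apply (10). Its nonempty slots hold shapes with fewer vertices. Hence, whenever $Z_{m-1}\le1$,

$$Z_m\le D\Big(\zeta F(G)+A\sum_{|J|\ge2}Z_{m-1}^{|J|}\Big)\le D\zeta F(G)+2^dDAZ_{m-1}^2.$$

Put $\bar Z=2D\zeta F(G)$. If $2^{d+1}DA\bar Z\le1$, induction gives $Z_m\le\bar Z$ for all $m$. Both $D$ and $R'$ are bounded by powers of $\ln n$. By (9) and Lemma 1(b),

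$$DA\bar Z\le\exp\big(O((\ln\ln n)^2)-C\kappa\epsilon_n\big),$$

where the implied constant does not depend on $C$. For large $C$ this tends to zero. Thus $Z\le\bar Z\to0$, and (8) completes the proof. Q.E.D.

LEMMA 3. *For every fixed $\lambda$ there is a constant $C$ such that, with probability $1-O(n^{-2})$, some proper policy $\mu$ satisfies $x_i(\mu)\le(1+C\epsilon_n)G_n$ for all $i$.*

PROOF. The policy is constructed in §4.

We can now complete the proof of Proposition 2. Part (a) follows from Lemma 3 by symmetry and a union bound over the destinations.

For (b), take $\eta$ and $\phi$ from Proposition 1(a). The left side of (4) is at least $\eta$, and also at least $\xi_i(u)-|\lambda|-\ln^2n$. It is therefore at least $c'_i(u)$. Under a proper policy $\mu$, its expected sum from $i$ until arrival at state 1 is $x_i(\mu)+\phi_1-\phi_i$. Choosing $\mu$ optimal, we get

$$x_i^*\ge x_i'-\ln^2n.$$

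Since $\ln^2n=o(\epsilon_nG_n)$, Lemma 2 proves (b) for $i=2$, after enlarging $C$. By symmetry, the expected number of states violating the bound is $o(n)$. Markov's inequality finishes (b).

For (c), fix $\lambda'\in(\lambda,\lambda^*)$, and display the dependence of $x^*$ on $\lambda$. An optimal stationary policy for $\lambda$ is proper, by Assumption 1. Let $\tau_i$ be its expected number of transitions from $i$. Using the same policy for $\lambda'$ gives

$$(\lambda'-\lambda)\tau_i\le x_i^*(\lambda)-x_i^*(\lambda').$$

Apply (a) to $\lambda$ and (b) to $\lambda'$. Q.E.D.

EXAMPLE 1. If $d=2$ and $p_1=p_2=1/2$, then $\nu=2$ and

$$G_n=e^{-1}\sqrt{\log_2n}\;2^{\sqrt{2\log_2n}}.$$

Since $\lambda^*\ge1/e$, Proposition 2 applies in particular to every $\lambda<1/e$.

EXAMPLE 2. Let each control reach an intended node with probability $1-\delta$ and a second node with probability $\delta$, where $0<\delta<1/2$ is fixed. Then

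$$\ln G_n\sim\sqrt{2\ln(1/(1-\delta))\ln n}.$$

However small $\delta$ is, the optimal cost for $\lambda=0$ eventually exceeds every power of $\ln n$. For $\delta=0$ it is of order $\ln n$, so the requirement $p<1$ cannot be dropped.

**4. Constructing a nearly optimal proper policy.** We prove Lemma 3 by growing a tree backward from the destination. Color each Poisson point red with probability $1/\kappa$, and blue otherwise. The two colors form independent Poisson processes. The blue points will build the tree, and the red points will attach the remaining states to it. With $C_1$ a large constant, put

$$G=(1+C_1\epsilon_n)G_n,\qquad L=\Big\lfloor\kappa-\frac{3\ln\ln n}{\beta}\Big\rfloor,\qquad\Delta=\frac{G}{\lceil\kappa^3\rceil},\qquad\delta=\kappa^{-2},\qquad\rho=1-\frac2\kappa.$$

Start with the layer $Q_0=\{1\}$ and the label $\sigma_1=0$. At stage $l\ge1$, let $Q=Q_0\cup\cdots\cup Q_{l-1}$. A blue point $(\xi,u)$ at a state $i\notin Q$ is *eligible* if exactly one coordinate $u_j$ lies in $Q$, and this coordinate satisfies $j\le\nu$ and $u_j\in Q_{l-1}$. The point then offers $i$ the label

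$$\sigma_{u_j}+p^{-l}\xi.$$

The layer $Q_l$ consists of the states whose smallest offer is at most $G$, and $\sigma_i$ is that offer. We stop after the first stage at which the layers contain at least $\delta n$ states in total.

We first show that this happens by stage $L$, with probability at least $1-n^{-2}$. Let $N_l(x)$ be the number of states in $Q_l$ with label at most $x$. No pair $(i,u)$ is eligible at two different stages. Conditionally on the earlier stages, $N_l(x)$ for $x\le G$ is therefore binomial, with $n-|Q|$ trials and success probability $1-e^{-q(x)}$, where

$$q(x)=\Big(1-\frac1\kappa\Big)\Big(1-\frac{|Q|}n\Big)^{d-1}\frac{\nu p^l}{n}\int_0^xN_{l-1}(y)\,dy.\tag{11}$$

We prove by induction on $l\le L$ that, apart from an exceptional event, either the construction stops by stage $l$ or

$$N_l(x)\ge w_l\big(\rho(x-l\Delta)\big),\qquad\forall\,x\in[l\Delta,G].\tag{12}$$

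This is clear for $l=0$. Suppose that (12) holds for $l-1$ and that we have not stopped. Let $x\in[l\Delta,G]$ be a multiple of $\Delta$. Integration gives

$$\nu p^l\int_0^xN_{l-1}(y)\,dy\ge m,\qquad\text{where }m=\rho^{-1}w_l\big(\rho(x-(l-1)\Delta)\big).$$

Since $\Delta$ has order $p^{-\kappa}/\kappa^2$ and $l\le L\le\kappa$,

$$m\ge w_l(\rho\Delta)\ge\big(\rho\Delta\,p^{(L+1)/2}/L\big)^l\ge p^{-\kappa/3}.$$

Let $m'=\min\{m,2\delta n\}$. By (11) and $|Q|<\delta n$, the conditional mean of $N_l(x)$ is at least

$$(1-1/\kappa-O(\delta))m'\ge(1-3/(2\kappa))m'.$$

Chernoff's inequality gives $N_l(x)\ge\rho m'$, except with probability at most $\exp(-m'/(8\kappa^2))\le n^{-3}$.

If $m'=2\delta n$ for one of these $x$, the construction stops. Otherwise $N_l(x)\ge\rho m$ for all of them, and rounding a general $x$ down to a multiple of $\Delta$ gives (12). The exceptional probabilities sum to $O(\kappa^4n^{-3})\le n^{-2}$.

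For $l=L$ and $x=G$, the right side of (12) is $w_L(\alpha G_n)$ with $\alpha=1+C_1\epsilon_n-O(1/\kappa)$. By Lemma 1(b), it exceeds $n$ if $C_1$ is large. So (12) cannot hold at stage $L$, and the construction must have stopped.

Now let $Q$ be the union of all the layers. It has at least $\delta n$ states and is independent of the red points. Each state therefore has a red point with $u_1\in Q$ and $\xi\le3\kappa^3\ln n$, except with probability at most $n^{-3}$. Define $\mu$ to use such a point outside $Q$, and the point that made the smallest offer at each state of $Q\setminus\{1\}$. State 1 is reachable from every state under $\mu$, so $\mu$ is proper.

To bound its cost, write $y=x(\mu)$ and $\bar y=\max_iy_i$. If $i\ne1$ uses the point $(\xi,u)$ and $j\le\nu$, the equation $y=T_\mu(y)$ implies

$$\bar y-y_i\ge p(\bar y-y_{u_j})-\xi-|\lambda|.\tag{13}$$

Induction over the layers gives

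$$\bar y-y_i\ge p^l(\bar y-\sigma_i)-\frac{|\lambda|}{1-p},\qquad\forall\,i\in Q_l.$$

Suppose that $\bar y\ge G+p^{-\kappa}$. Since $p^{L-\kappa}\ge\ln^3n$, we obtain $\bar y-y_i\ge\ln^3n-O(1)$ on $Q$. Outside $Q$, (13) then gives

$$\bar y-y_i\ge p\ln^3n-O(\ln^{5/2}n)>0.$$

Thus no state attains the maximum $\bar y$, which is impossible. We conclude that $\bar y<G+p^{-\kappa}=(1+O(\epsilon_n))G_n$, and Lemma 3 is proved. Q.E.D.

**Appendix: Proof of Proposition 1.** We begin with the tree of §2. Let $Y_t^M$ be its optimal $t$-stage cost when only ranks at most $M$ are allowed. Then $Y_t^M$ decreases to $Y_t$ as $M\to\infty$, and $Y_t$ is nondecreasing in $t$. Also, $Y_t^M\le Y_t^1$, and $Y_t^1$ is a finite linear combination of exponential variables.

Put $\psi_t(\theta)=\ln Ee^{-\theta Y_t}$ for $\theta\ge0$. In (2), bound the largest of the terms $\exp(-\theta[\,\cdot\,])$ by their sum over $l$. This gives

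$$\psi_{t+1}(\theta)\le-\ln\theta+\sum_j\psi_t(p_j\theta),\qquad\theta>0.\tag{14}$$

By convexity, $\psi_t(p_j\theta)\le p_j\psi_t(\theta)$. Hence $\psi_t(e)\le-t$, and Jensen's inequality yields $EY_t\ge t/e$. Since $EY_1=1$, we have $1/e\le\lambda^*\le1$.

LEMMA 4. *If $0<a<\lambda^*$, there is $c>0$ such that $\Pr(Y_t\le at)\le\exp(-e^{ct})$ for all large $t$.*

PROOF. Fix $a'\in(a,\lambda^*)$. Write each spacing of each Poisson process as $(X^2+X'^2)/2$, with independent standard normal variables. The cost of a fixed policy on the tree is a linear combination of spacings with coefficients in $[0,1]$. Thus $g=\sqrt{2Y_t^M}$ is a minimum of 1-Lipschitz functions of finitely many normal variables, and is itself 1-Lipschitz.

Such a function satisfies $\operatorname{Var}g\le1$ and $\Pr(g\le Eg-r)\le e^{-r^2/2}$ for $r\ge0$ [5, Theorems 3.20 and 5.6]. By (3), $Eg\ge\sqrt{2\lambda^*t-1}$ for large $t$. Letting $M\to\infty$, we obtain $\Pr(Y_t<a't)\le e^{-c_0t}$ for some $c_0\in(0,1]$ and all large $t$. Since $a'\le1$, for every large $k$ we have

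$$\psi_k(\theta)\le-\theta a'k+\ln2,\qquad0\le\theta\le c_0.\tag{15}$$

Set $\ell=\ln(1/c_0)$ and $c_1=(\ell+\ln2)/(p_dc_0)$. We claim that for every integer $s\ge0$,

$$\psi_{k+s}(\theta)\le-\theta(a'k-c_1)-\ell,\qquad p_dc_0\le\theta\le c_0p^{-s}.\tag{16}$$

For $\theta\le c_0$, this follows from (15) and $Y_{k+s}\ge Y_k$. For $\theta>c_0$, each $p_j\theta$ lies in the range belonging to $s-1$. Induction and (14) then give the bound $\ell-\theta(a'k-c_1)-d\ell$, which suffices because $d\ge2$.

Given a large $t$, take $s=\lfloor(1-a/a')t/2\rfloor$ and $k=t-s$. Then $a'k-c_1\ge at+1$. Markov's inequality and (16), with $\theta=c_0p^{-s}$, give $\Pr(Y_t\le at)\le\exp(-c_0p^{-s})$. Q.E.D.

We return to the system with $n$ states. For the time being it has no destination, and its costs are the $\xi_i(u)$. Let $V_k(i)$ be the optimal $k$-stage cost from $i$, and let $V_k^M(i)$ be the same cost with ranks at most $M$. From now on,

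$$M=\lceil\ln^2n\rceil,\qquad t=\lceil\sqrt{\ln n}\,\rceil,\qquad s=\lceil\sqrt t\,\rceil.$$

W.h.p., at every state the first point is at most $2\ln n$ and the $M$th point is at least $M/2$. In that event, induction on $k$ gives

$$0\le V_k(i)=V_k^M(i)\le2k\ln n<M/2,\qquad\forall\,i,\ k\le2t.\tag{17}$$

Form a directed multigraph $H$ with one arc from $i$ for each coordinate of each of its first $M$ marks. The heads of the arcs are independent and uniform, and $H$ is independent of the positions of the Poisson points. Call $i$ *regular* if distinct walks of length at most $t$ from $i$ have distinct endpoints. Given $H$, the variable $V_t^M(i)$ at a regular state has the distribution of $Y_t^M$.

LEMMA 5. *W.h.p. the following holds for every initial state and every policy that uses ranks at most $M$: the state after $s$ transitions is irregular with probability at most $q_n=4tp^s$.*

PROOF. Search $H$ breadth first from $i$, exposing the arcs out of all states at distance less than $2t$. At most $(dM)^{2t+1}=n^{o(1)}$ arcs are exposed. The probability that two or more of them lead to previously seen states is at most $n^{-2+o(1)}$. So w.h.p., for every $i$, the exposed arcs form a tree directed away from $i$, together with at most one extra arc.

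Suppose that a walk of length $s$ from $i$ ends at an irregular state $j$. Two distinct walks of length at most $t$ from $j$ have the same endpoint, so one of them uses the extra arc. Hence $j$ lies on the tree path from $i$ to the tail of that arc. There are at most $2t$ such states.

For each of them, at most one walk of length $s$ from $i$ avoids the extra arc. At most one uses it, because such a walk is determined by the number of uses, and its length increases strictly with that number. This leaves at most $4t$ walks, each followed with probability at most $p^s$. Q.E.D.

Note that $q_n\ln n\to0$.

PROOF OF PART (a). Choose $a$ with $\max\{\lambda,0\}<a<\lambda^*$, and let $\eta=(a-\lambda)/2$. By Lemma 4, the inequality $Y_t^M\ge Y_t$, and a union bound, w.h.p. $V_t^M(i)\ge at$ at every regular state. Put $N=s+t$. Lemma 5 and (17) give

$$V_N(i)\ge(1-q_n)at\ge(\lambda+\eta)N,\qquad\forall\,i.$$

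Let $\phi=(V_0+\cdots+V_{N-1})/N$. By (17), $\phi\in[0,\ln^2n]^n$. Averaging the inequalities

$$\xi_i(u)+\sum_jp_jV_k(u_j)\ge V_{k+1}(i),\qquad k=0,\dots,N-1,$$

yields (4).

Now choose any destination $z$. The policy that always uses $(z,\dots,z)$ is proper. Under an improper stationary policy there is a state from which $z$ is unreachable. By (4), the expected $k$-stage cost from that state, with the costs $c_i(u)$, is at least $k\eta-\ln^2n$. This tends to infinity, so Assumption 1 holds.

PROOF OF PART (b). Fix $\epsilon>0$ with $\lambda^*+4\epsilon<\lambda$. Choose constants $t_0$ and $M_0$ such that

$$m=EY_{t_0}^{M_0}\le(\lambda^*+\epsilon)t_0.$$

In the system without a destination, divide time into periods of length $t_0$. In each period use the optimal $t_0$-stage policy with ranks at most $M_0$, breaking ties by rank. A period that starts at $j$ has expected cost $W(j)=V_{t_0}^{M_0}(j)$, and w.h.p. $W(j)\le2t_0\ln n$ for all $j$.

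Let $r$ be the largest multiple of $t_0$ with $r+t_0\le t$. From a regular initial state $i$, the period starting at time $r$ has expected cost $\sum_j\pi_jW(j)$, where $\pi$ is the distribution of the state at time $r$. Regularity gives $\pi_j\le p^r$. Condition on $H$ and on the points at states at distance less than $r$ from $i$. Then $\pi$ is determined, and the $W(j)$ with $\pi_j>0$ are independent copies of $Y_{t_0}^{M_0}$.

This last variable has a finite exponential moment. So there is a constant $\theta_0>0$ with $Ee^{\theta(W(j)-m)}\le e^{\theta\epsilon/2}$ for $0\le\theta\le\theta_0$. Markov's inequality with exponent $\theta_0p^{-r}$ gives

$$\Pr\Big(\sum_j\pi_jW(j)>m+\epsilon\Big)\le\exp(-\theta_0\epsilon p^{-r}/2)\le n^{-2}.$$

Thus w.h.p. this sum is at most $m+\epsilon$ for every regular $i$.

Consider any initial state and any period starting at a time $k\ge r+s$. Time $k-r$ also starts a period, and by Lemma 5 the state at that time is irregular with probability at most $q_n$. The expected cost of the period starting at $k$ is therefore at most

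$$m+\epsilon+2q_nt_0\ln n\le(\lambda^*+3\epsilon)t_0.$$

Hence w.h.p. the policy has long-run average cost at most $\lambda^*+3\epsilon$ from every state.

Apply this conclusion to the states $2,\dots,n$ with the controls in $\{2,\dots,n\}^d$. They form an instance with $n-1$ states whose costs are multiplied by $(n/(n-1))^d=1+o(1)$. We obtain, w.h.p., a policy that never enters state 1 and under which the long-run average of $\xi$ is at most $\lambda^*+4\epsilon<\lambda$. With the costs $c_i(u)$, its total cost is $-\infty$ from every $i\ne1$. By (i), Assumption 1 fails. Q.E.D.
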